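# THE DETERMINISTIC COST OF OBTAINING A SUBGRADIENT FROM DIRECTIONAL DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Let $h$ be a convex function on $\mathbb R^n$ with Lipschitz constant $1$. Suppose that its values, and its directional derivatives at the origin, can be evaluated exactly at vectors of length at most $2$ having $b$ binary places. The number of evaluations which a deterministic method needs to find an approximate subgradient at the origin is shown to be $n+n^2/b$, up to powers of $\log n$. Here the accuracy is a sufficiently small constant, and $b$ is at least a suitable multiple of $\log n$. With $O(\log n)$ places the cost is therefore nearly quadratic, although a randomized method needs only $2n$ evaluations. The lower bound of order $n^2/(b\log^2 n)$ also holds for minimizing $h$ to constant accuracy, and for finding an almost supporting hyperplane of a convex body from membership tests.**

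**The main lemma assigns heights to points presented one at a time, in such a way that each point keeps a large set of almost supporting affine functions.**

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm on $\mathbb R^n$, and $U$ is the closed unit ball. The letters $c$ and $C$ denote positive absolute constants. If $h$ is a finite convex function, $\partial h(x)$ is its set of subgradients at $x$, and its directional derivative is
$$h'(x;u)=\max\{\langle s,u\rangle : s\in\partial h(x)\}.$$

Taylor [13] showed what survives of this relation for a lower semicontinuous convex function on a Banach space. A directional derivative at a point is almost realized by a subgradient at a nearby point, and it can be recovered from such subgradients. His subgradient comes from a separation argument. We ask how many directional derivatives must be read before one can actually name such a subgradient.

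Call $s$ an *$\varepsilon$-approximate subgradient* of $h$ if
$$h(x)\ge h(0)+\langle s,x\rangle-\varepsilon\qquad\text{for all }x\in U. \tag{1}$$
If $h$ is $1$-Lipschitz and $s$ is within $\varepsilon$ of a subgradient at a point of $\varepsilon U$, then (1) holds with $3\varepsilon$. Our lower bounds concern (1), and our upper bound gives the stronger property. The precision of the questions is measured by the grids
$$G_b=\{x\in 2^{-b}\mathbb Z^n:|x|\le2\},\qquad b=1,2,\dots .$$
A *deterministic method* chooses each question, and its output, as an arbitrary function of the earlier replies. Only questions are counted, and the count is for the worst function.

In the plane, four directional derivatives give an exact subgradient (Khan and Yuan [5]). Audet and Hare [1] reconstruct certain polyhedral subdifferentials from directional derivatives. In high dimensions, the ellipsoid methods of [3] and [8] solve our problem deterministically with polynomially many evaluations. Lee, Sidford and Vempala [7] reduced the number to nearly $n$ by taking difference quotients at a random point. A nearly linear lower bound is in [2, Lemma A.1], and we know of no earlier superlinear one.

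For the related problem of minimizing $h$ from its values, Kerger [4] recently proved a nearly quadratic deterministic lower bound. It allows arbitrary real questions, but is for accuracy of order $n^{-1/2}$. He notes that accuracy independent of $n$ would require a different construction.

We shall prove that, at a small constant accuracy, a deterministic method with questions in $G_b$ needs at least $cn^2/(b\log^2n)$ values of $h$ or of $h'(0;\cdot)$. Thus the randomization in [7] cannot be removed at polynomial precision. We then give a method which shows that the dependence on $b$ is correct up to logarithms. If directional derivatives at all points of $G_b$ are available, we obtain the lower bound with $b^2$ in place of $b$.

The lower bounds use a resisting oracle, as in [8]. The idea of keeping convex sets of large volume for the affine pieces of the unknown function is found in [4]. Our new device is a capacity attached to a list of convex sets. Part (d) of Lemma 1 adapts the usual proof of Rado's centerpoint theorem [10] to this capacity. For the theorems of Helly, Brunn–Minkowski and Urysohn see [12].

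Fix a positive integer $k$, and let $\omega_d$ be the volume of the $d$-dimensional unit ball. A *piece of rank $r$* is a compact convex set $S\subset U$, possibly empty, together with a flat of dimension $n-kr\ge1$ containing it. For a measurable subset $A$ of that flat put
$$|A|_r=\frac{\omega_k^{\,r}}{\omega_n}\operatorname{vol}_{n-kr}(A).$$

A *chain* is a list $(S_0,\dots,S_\ell)$ of pieces, of ranks $r_0,\dots,r_\ell$. A *sieve* for it is a list $(C_0,\dots,C_\ell)$ of closed convex subsets of $\mathbb R^n$. At step $i$ the sieve *removes* the set
$$A_i=(S_0\cap\dots\cap S_i\cap C_0\cap\dots\cap C_{i-1})\setminus C_i ,$$
and its *cost* is $\sum_i|A_i|_{r_i}$. It is *complete* if $C_\ell=\emptyset$. The *strength* $\mu(S_0,\dots,S_\ell)$ is the infimum of the costs of complete sieves.

A point removed at step $i$ by the termwise intersection of two sieves is removed at step $i$ by one of them. Hence cost is subadditive under intersection.

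**LEMMA 1.** *Let $(S_0,\dots,S_\ell)$ be a chain of strength $\mu$. In* (b) *and* (c)*, subsets of a piece keep its flat and rank.*

(a) *We have $\mu\le|S_i|_{r_i}$ for each $i$, with equality if $\ell=0$. Repeating the last piece does not change the strength.*

(b) *If $S_i=S'\cup S''$ with $S',S''$ compact and convex, then*
$$\mu\le\mu(S_0,\dots,S_{i-1},S',S_{i+1},\dots,S_\ell)+\mu(S_0,\dots,S_{i-1},S'').$$

(c) *If $\ell\ge1$, $\eta>0$, and $\langle g,x\rangle\ge a$ for all $g\in S_\ell$, then*
$$\mu\le\mu\bigl(S_0,\dots,S_{\ell-2},\{g\in S_{\ell-1}:\langle g,x\rangle\ge a-\eta\}\bigr).$$

(d) *Suppose $\mu>0$ and the flat $V$ of $S_\ell$ has dimension greater than $k$. There is a point $o\in S_\ell$, called a center, such that*
$$\mu(S_0,\dots,S_{\ell-1},S_\ell\cap W)\ge\frac{\mu}{n+1}$$
*for every flat $W$ through $o$ of codimension $k$ in $V$. Here $S_\ell\cap W$ has flat $W$ and rank $r_\ell+1$.*

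*Proof.* (a) Take $C_j=\mathbb R^n$ for $j<i$ and $C_j=\emptyset$ for $j\ge i$. When $\ell=0$ this is the only complete sieve. If the last piece is repeated, the last two steps of a complete sieve remove disjoint sets whose union is $S_0\cap\dots\cap S_\ell\cap C_0\cap\dots\cap C_{\ell-1}$. So the possible costs are unchanged.

(b) Let $(C'_j)$ and $(C''_j)$ be complete sieves for the two chains on the right. Put
$$C_j=C_j'\cap C_j''\quad(j<i),\qquad C_i=C_i'\cap S',\qquad C_j=C_j'\quad(j>i).$$
This is a complete sieve for the given chain. A point which it removes before step $i$ is removed at the same step by one of the two given sieves. A point which it removes at step $i$ is removed there by the second sieve if it lies in $S''$, and by the first otherwise. A point which it removes later lies in $S'$, and is removed at the same step by the first sieve. Adding the costs gives (b).

(c) In a complete sieve for the chain on the right, replace the last set by $\{g:\langle g,x\rangle\le a-\eta\}$ and append $\emptyset$. Applied to the given chain, this sieve removes no more than before at steps up to $\ell-1$, and removes nothing at step $\ell$.

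(d) The *remainder* of a sieve is the compact convex set $\bigcap_i(S_i\cap C_i)$. If it is empty, we can replace $C_\ell$ by $\emptyset$ without changing the cost, so the cost is at least $\mu$. By subadditivity, any $n+1$ sieves of cost less than $\mu/(n+1)$ have remainders with a common point. Helly's theorem gives a point $o$ lying in all these remainders. The sieve with every $C_i=\mathbb R^n$ shows that $o\in S_\ell$.

Suppose the assertion fails for some $W$, and write $r=r_\ell$. Take a complete sieve $(C_0,\dots,C_{\ell-1},\emptyset)$ for the new chain, of cost less than $\mu/(n+1)$. Let $\xi$ be the cost of its steps before $\ell$, and put
$$D=S_0\cap\dots\cap S_\ell\cap C_0\cap\dots\cap C_{\ell-1}.$$
There is a number $a>\operatorname{vol}_{n-k(r+1)}(D\cap W)$ such that
$$\xi+a\,\omega_k^{\,r+1}/\omega_n<\mu/(n+1).$$

Let $C_\ell$ be the union of those sections of $D$ parallel to $W$ whose volume is at least $a$. It is convex by the Brunn–Minkowski inequality, and closed because the volume of the sections is upper semicontinuous. The nonempty sections are indexed by a subset of a $k$-dimensional unit ball, so Fubini's theorem gives
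$$\operatorname{vol}_{n-kr}(D\setminus C_\ell)\le a\,\omega_k.$$
Thus $(C_0,\dots,C_\ell)$ is a sieve for the original chain of cost less than $\mu/(n+1)$. It follows that $o\in C_\ell$, so $D\cap W$ has volume at least $a$. This is a contradiction.

In the next lemma each reply is backed by a chain of possible slopes. The last piece is made to agree with the replies by flattening it, which uses up dimensions. The earlier pieces are only trimmed. Each flattening halves the difference in intercept between the last piece and its predecessor, so that after a bounded number of flattenings the predecessor can take over.

**LEMMA 2.** *Let $n\ge8$ and $M\ge5$ be integers, put $\eta=2^{2-M}$, and let $k,T$ be positive integers with*
$$k(M+1)\le \frac n{\log n},\qquad T\le\frac n{9\log n}. \tag{2}$$
*Points $x_1,\dots,x_{kT}$ of $U$ are presented in turn. There is a rule for replying to $x_j$ with a number $y_j$, depending only on $x_1,\dots,x_j$, which has the following property.*

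*Put $x_0=0$ and $y_0=0$. For each $j=0,\dots,kT$ there are a number $\tau_j\ge0$ and a compact convex set $Z_j\subset U$ of dimension $d_j\ge n/2$ such that*
$$\operatorname{vol}_{d_j}(Z_j)\ge e^{-4d_j}\omega_{d_j}, \tag{3}$$
*and such that every $g\in Z_j$ satisfies*
$$\langle g,x_q\rangle-\tau_j\le y_q+\eta\quad(0\le q\le kT),\qquad \langle g,x_j\rangle-\tau_j\ge y_j-2\eta. \tag{4}$$

*Proof.* Divide the questions into rounds $\nu=0,\dots,T-1$ of length $k$. For $j=0$, and for each question $j$ already answered, we keep a *witness*. This is a chain $(S_0,\dots,S_\ell)$ with *offsets* $t_0,\dots,t_\ell\ge0$. Its last piece may be *open*, and then it carries a marked point $o\in S_\ell$. All pieces which are not open are called *guarded*.

If there is no open piece, the *reserve* of the witness is its strength. Otherwise the reserve is
$$\inf_W\mu(S_0,\dots,S_{\ell-1},S_\ell\cap W),$$
where $W$ runs over the flats through $o$ of codimension $k$ in the flat of $S_\ell$.

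Let $p$ be the number of guarded pieces, except that $p=0$ if there is an open piece of rank $0$. During round $\nu$ we associate with the witness the number
$$\sigma=n^{3(p-3\nu-1)}.$$
We maintain four conditions for witness $j$.

(A) The first piece is guarded and has rank $0$. The ranks are nondecreasing and at most $M$, and those of the guarded pieces are strictly increasing. For $i\ge1$ we have $t_{i-1}-t_i=2^{2-r_i}$.

(B) On a guarded piece $S_i$ we have $\langle g,x_q\rangle-t_i\le y_q+\eta$ for all questions answered so far. On an open piece this holds for the questions of earlier rounds, and at its marked point it holds for those of the current round also.

(C) During the round in which the witness is created, its last piece is open and $\langle o,x_j\rangle-t_\ell=y_j$. In later rounds, $\langle g,x_j\rangle-t_\ell$ equals $y_j$ throughout $S_\ell$ if that piece is open, and is at least $y_j-2\eta$ there if it is guarded.

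(D) After $f$ questions of the current round, the reserve is at least $(2-f/k)\sigma$.

Witness $0$ is created at the start of round $0$. It is the chain $(U,U)$, with ranks $0,0$ and offsets $4,0$. The second piece is open and is marked at a center. By Lemma 1(a) and (d) the reserve is at least $1/(n+1)\ge2n^{-3}$, so (A)–(D) hold.

We now describe the reply to a question $x=x_j$. For a guarded piece and a real number $z$, put
$$S_i^-(z)=\{g\in S_i:\langle g,x\rangle-t_i\le z\},\qquad S_i^+(z)=\{g\in S_i:\langle g,x\rangle-t_i\ge z\}.$$
Say that a witness *claims* $z$ if it has an open piece with
$$\langle o,x\rangle-t_\ell\ge z, \tag{5}$$
or a guarded piece $S_i$ with
$$\mu\bigl(S_0^-(z),\dots,S_{i-1}^-(z),S_i^+(z)\bigr)\ge\sigma/n. \tag{6}$$
No $z>1$ is claimed. Every sufficiently negative $z$ is claimed with $i=0$, by (D) and Lemma 1(a). From now on let $z$ be the largest integer multiple of $\eta$ claimed by any witness, and fix a claimant.

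In every existing witness replace each guarded piece $S_i$ by $S_i^-(z+\eta)$. Make these replacements in increasing order of $i$, applying Lemma 1(b) each time. If there is an open piece, apply it separately for each $W$. Since $z+\eta$ is not claimed, each replacement lowers the reserve by at most $\sigma/n$. The total loss is at most $(M+1)\sigma/n\le\sigma/k$, so (D) persists.

If the claim is (5), let witness $j$ be a copy of the claimant after these replacements. It satisfies (A) and (D).

Otherwise let witness $j$ be the chain displayed in (6), formed from the pieces as they were before the replacements. It keeps their offsets, and its last piece is declared open. If $i=0$, put in front of that piece a guarded copy of it with offset $t_0+4$. Mark the open piece at a center. Then (A) holds, and the reserve is at least
$$\frac{\sigma}{n(n+1)}\ge\frac{2\sigma}{n^3}, \tag{7}$$
where $\sigma$ belongs to the claimant.

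In this second case the claimant cannot have an open piece of rank $0$. If it did, we would have $i=0$ and $z\le1-t_0=-3-t_1$, and its marked point would claim $z+\eta$. The claimant therefore has $p\ge i+1$, while the new witness has $p=i$. So (7) gives (D) for the new witness.

In both cases we reply
$$y_j=\langle o,x\rangle-t,$$
where $o$ and $t$ are the marked point and the last offset of the new witness. This gives (C), and $y_j\ge z$.

It remains to check (B). For earlier questions it is inherited. For the present question, all trimmed pieces and all old marked points give values at most $z+\eta\le y_j+\eta$. The new marked point gives $y_j$. The extra guarded copy introduced when $i=0$ gives values at most $y_j+2-4$. Thus (B) holds.

At the end of a round we treat each witness with an open piece as follows. Let $j$ be its index, and let the open piece have rank $r$ and offset $t$. Choose a flat $W$ through $o$, of codimension $k$ in the flat of that piece, on which $\langle\cdot,x_q\rangle$ is constant for all $k$ questions of the round. Replace $S_\ell$ by $S_\ell\cap W$, of rank $r+1$. By (D) the resulting chain has strength at least $\sigma$. By (B) and (C), every point of the new piece satisfies all the inequalities in (B), and also
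$$\langle g,x_j\rangle-t=y_j. \tag{8}$$

If $r<M$, list the new piece twice: first guarded, with offset $t+2^{1-r}$, and then open, with offset $t$. The strength is unchanged. Mark the open piece at a center.

If $r=M$, delete the new piece and replace its predecessor by
$$\{g\in S_{\ell-1}:\langle g,x_j\rangle-t\ge y_j-\eta\}.$$
This piece remains guarded. By (8) and Lemma 1(c) the strength is still at least $\sigma$. Since $t_{\ell-1}=t+\eta$, the inequality required in (C) holds.

Witnesses without an open piece are left alone. In every case (A)–(C) hold for the next round, and the reserve is at least $\sigma/(n+1)\ge2\sigma/n^3$. The number $p$ has increased by at most $2$, and $\nu$ increases by $1$. The new value of $\sigma$ is therefore at most $\sigma/n^3$, and (D) holds with $f=0$.

After the last round has been ended in this way, let $Z_j$ and $\tau_j$ be the last piece and last offset of witness $j$. Then (4) holds. Let $r$ be the rank of $Z_j$, and put $d=n-kr\ge n/2$. Lemma 1(a) and (2) give
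$$|Z_j|_r\ge n^{-9T}\ge e^{-n}.$$
The ball $U$ contains the product of a $d$-dimensional ball of radius $\sqrt{d/n}$ and $r$ balls of dimension $k$ and radius $\sqrt{k/n}$. Hence, by (2),
$$\frac{\omega_n}{\omega_k^{\,r}}\ge\omega_d\,2^{-n/2}n^{-kr/2}\ge e^{-n}\omega_d .$$
So $\operatorname{vol}_d(Z_j)\ge e^{-2n}\omega_d\ge e^{-4d}\omega_d$, which is (3).

We next remove the errors $\eta$ and make the function positively homogeneous.

**LEMMA 3.** *There is an absolute constant $\gamma\in(0,1)$ with the following property. Let $\beta$ be a positive integer, and let fewer than*
$$\max\Bigl\{n,\ \frac{c\,n^2}{\beta\log^2n}\Bigr\} \tag{9}$$
*vectors be presented in turn, each a positive multiple of an integer vector of length at most $2^\beta$. One can reply to each with a nonnegative number so that, at the end, there are $v\in U$ and nonempty polytopes $K_+,K_-\subset U$ for which:*

(a) *both functions $h_\pm(u)=\max\{\langle s,u\rangle:s\in K_\pm\}$ agree with all the replies;*

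(b) *$\langle s,\pm v\rangle\ge\gamma$ for all $s\in K_\pm$;*

(c) *$|\langle u,v\rangle|\le\gamma|u|/4$ for every presented vector $u$.*

*Proof.* Put $\theta=e^{-4}$ and $\gamma=\theta/60$. If (9) equals $n$, always reply $0$. Take a unit vector $v$ orthogonal to the presented vectors, and let $K_\pm=\{\pm v\}$.

Otherwise put
$$M=4\beta+5,\qquad k=\Bigl\lfloor\frac n{(M+1)\log n}\Bigr\rfloor,\qquad T=\Bigl\lfloor\frac n{9\log n}\Bigr\rfloor .$$
By taking $c$ small we ensure that, in this case, $n$ exceeds any prescribed absolute constant, $k$ and $T$ are positive, and (9) is at most $kT$.

Answer the zero vector by $0$, and a positive multiple of an earlier vector by homogeneity. For a vector $u$ in a new direction, submit $x_j=u/|u|$ to Lemma 2 and reply
$$|u|\,(y_j+4)/6 .$$
We may assume that at least one direction occurs. At the end, fill the unused questions of Lemma 2 with $0$. Below, $j$ and $q$ refer only to the directions actually submitted.

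By (4) for witness $0$, we have $\tau_0\le2\eta$ and hence $y_j\ge-1-3\eta$. In particular the replies are nonnegative. Two nonparallel integer vectors span a parallelogram of area at least $1$, so in our case the sine of their angle is at least $2^{-2\beta}$. Therefore
$$1-\langle x_j,x_q\rangle\ge2^{-4\beta-1}=4\eta\qquad(j\ne q). \tag{10}$$

Let $G$ be a standard Gaussian vector in $\mathbb R^n$. Urysohn's inequality says that a convex body has mean width at least that of a ball of equal volume. Applying it in the flat of $Z_j$ and using (3), we get
$$\mathbb E\max_{g\in Z_j}\langle g,G\rangle\ge\theta\sqrt{d_j-1}\ge\theta\sqrt n/2 .$$
The maximum is a $1$-Lipschitz function of $G$. Such a function falls below its mean by more than $a$ with probability at most $e^{-a^2/2}$ (see [6]). There are at most $n^2$ indices, $n$ is large, and $\mathbb P(|G|>2\sqrt n)\le1/4$. So for some value of $G$ the vector $v=G/(2\sqrt n)$ lies in $U$ and satisfies
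$$\max_{g\in Z_j}\langle g,\pm v\rangle\ge\theta/8,\qquad |\langle x_j,v\rangle|\le\theta/800 \tag{11}$$
for every $j$ and both signs. This gives (c).

Fix a sign, choose $g_j\in Z_j$ attaining the maximum in (11), and set
$$\lambda_j=y_j+4-\langle g_j,x_j\rangle,\qquad s_j=g_j+\lambda_jx_j .$$
The lower bound for $y_j$ and (4) give $1\le\lambda_j\le4-\tau_j+2\eta\le5$. We have $\langle s_j,x_j\rangle=y_j+4$. For $q\ne j$, (4) and (10) give
$$\langle s_j,x_q\rangle\le y_q+\eta+\tau_j+\lambda_j-4\eta\le y_q+4 .$$
Also $|s_j|\le6$, and $\langle s_j,\pm v\rangle\ge\theta/10$ by (11). The convex hull $K_\pm$ of the points $s_j/6$ therefore satisfies (a) and (b).

For the rest of the paper put $\varepsilon_0=\gamma^2/200$.

**THEOREM 1.** *Suppose a deterministic method may ask for the exact value of $h(x)$ or $h'(0;x)$ at any $x\in G_b$. If it finds an $\varepsilon_0$-approximate subgradient of every $1$-Lipschitz convex function $h$ on $\mathbb R^n$, then for some polyhedral sublinear $h$ it asks at least*
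$$\max\Bigl\{n,\ \frac{c\,n^2}{b\log^2 n}\Bigr\}$$
*questions.*

*Proof.* For a sublinear function the two kinds of question coincide. Answer them by Lemma 3 with $\beta=b+1$. If the method stops after fewer than (9) questions, it has the same output $s$ for $h_+$ and $h_-$. By Lemma 3(b), $h_+(-v)\le-\gamma$ and $h_-(v)\le-\gamma$. So (1) gives both
$$\langle s,v\rangle\ge\gamma-\varepsilon_0\qquad\text{and}\qquad\langle s,v\rangle\le-\gamma+\varepsilon_0,$$
which is impossible.

For the upper bound we combine two familiar ideas. A convex function has a small subdifferential where a paraboloid almost touches it from above. Also, successive groups of coordinates can be examined at successively smaller scales, as in lexicographic differentiation [9].

**THEOREM 2.** *Let $0<\varepsilon\le1/2$, let $L$ be an integer with $1\le L\le n$, and suppose*
$$b\ge C\,L\log(L/\varepsilon)\log(n/\varepsilon).$$
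*There is a deterministic method which, for every $1$-Lipschitz convex $h$ on $\mathbb R^n$, finds $z\in\varepsilon U$ and $a\in\mathbb R^n$ such that*
$$\partial h(z)\subset a+\varepsilon U .$$
*It uses at most $C(n^2/L)\log(L/\varepsilon)$ values of $h$, at points of $G_b\cap\varepsilon U$. Each value may be in error by $2^{-b}$.*

*Proof.* Let $I$ be a set of $m$ coordinates, and write $s_I$ for the projection of $s$ on $\mathbb R^I$. Suppose we know a ball $z+RU$ and a vector $a\in\mathbb R^I$ such that
$$|s_I-a|\le\rho\qquad\text{for all }x\in z+RU,\ s\in\partial h(x), \tag{12}$$
where $R,\rho\le1$ are powers of $2$. We first show how to halve $\rho$ on a smaller ball.

Choose a power $q$ of $2$ with $6\sqrt m\le q<12\sqrt m$. Put $r=R/4$, $\delta=r/q$ and $\kappa=\rho\delta^2/r$. For $w\in\mathbb R^I$ let
$$F(w)=h(z+w)-\langle a,w\rangle-\frac{\rho}{2r}|w|^2 .$$
By (12),
$$F(w)-F(0)\le\rho|w|-\frac\rho{2r}|w|^2\le\frac{\rho r}2\qquad(|w|\le R). \tag{13}$$

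Evaluate $F$ with errors at most $\kappa/4$. Starting at $w=0$, move to a neighbor $w\pm\delta e_i$, $i\in I$, whenever its computed value is larger by at least $\kappa$. Each move increases the true value by at least $\kappa/2$. By (13) and induction, every point visited has $|w|\le2r$, and there are at most $q^2\le144m$ moves. The search therefore uses at most $Cm^2$ values.

At the final point $w$, put
$$z'=z+w,\qquad a'=a+\rho w/r,\qquad R'=\kappa/2.$$
No neighbor increases the true value of $F$ by more than $3\kappa/2$. Hence
$$h(z'\pm\delta e_i)-h(z')\le\pm\delta a_i'+2\kappa\qquad(i\in I).$$
If $|x-z'|\le R'$ and $s\in\partial h(x)$, it follows that
$$\pm\delta s_i\le h(x\pm\delta e_i)-h(x)\le\pm\delta a_i'+3\kappa .$$
Thus $|s_I-a'|\le3\rho\sqrt m/q\le\rho/2$. Moreover $z'+R'U\subset z+RU$, and $R'$ is a power of $2$ with
$$\rho R/(1152m)\le R'\le\delta.$$

Now divide the coordinates into $L$ sets of size at most $2n/L$. Start with the ball about $0$ whose radius is the largest power of $2$ not exceeding $\varepsilon$. For each set in turn, begin with $a=0$ and $\rho=1$, and halve $\rho$ until $\rho\le\varepsilon/\sqrt L$. The balls are nested, so the conclusions for earlier sets remain valid. The last center and the assembled vector $a$ have the required property.

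There are at most $CL\log(L/\varepsilon)$ halvings. Each uses at most $C(n/L)^2$ values and divides the radius by at most $Cn^2/\varepsilon$. Under the hypothesis on $b$, the last radius is at least $2^{1-b}$. So all points used lie in $G_b$, and errors of size $2^{-b}$ are admissible.

Theorem 2 can also be applied to $h'(0;\cdot)$, all of whose subgradients lie in $\partial h(0)$. Directional derivatives at the origin alone therefore yield, at the same cost, a point within $\varepsilon$ of $\partial h(0)$.

**COROLLARY 1.** *Fix $0<\varepsilon\le\varepsilon_0$. Let $N(n,b)$ be the least number of questions, of the kind allowed in Theorem 1, with which a deterministic method can find an $\varepsilon$-approximate subgradient of every $1$-Lipschitz convex function on $\mathbb R^n$. There is $C_\varepsilon$ such that, for $b\ge C_\varepsilon\log n$,*
$$c\Bigl(n+\frac{n^2}{b\log^2n}\Bigr)\le N(n,b)\le C_\varepsilon\Bigl(n\log n+\frac{n^2\log^3n}{b}\Bigr). \tag{14}$$

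*Proof.* The lower bound is Theorem 1. For the upper bound use Theorem 2 with $\varepsilon/3$ and the largest admissible $L\le n$. Either $L=n$, or $L+1$ is inadmissible and $1/L\le C_\varepsilon(\log^2n)/b$.

In the spirit of [13], one might hope to do better by reading directional derivatives at nearby points as well. For $b=O(\log n)$ this saves at most logarithmic factors. The proof uses the formula for the support function of an $\varepsilon$-subdifferential [11, §23].

**THEOREM 3.** *Suppose a deterministic method may name any $x,u\in G_b$ and receive the exact numbers $f(x)$ and $f'(x;u)$. To find an $\varepsilon_0$-approximate subgradient of every $1$-Lipschitz convex $f$ on $\mathbb R^n$, it needs at least $cn^2/(b^2\log^2n)$ questions.*

*Proof.* We answer each question by putting at most $Cb$ questions to Lemma 3, with $\beta\le Cb$. Let $h$ and $K$ stand for either of the functions, and the corresponding polytope, eventually supplied by that lemma.

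Fix an absolute power $\kappa$ of $2$ with $\kappa\le\gamma/8$, and put
$$\zeta=2^{-2b-5}\kappa,\qquad \Delta=2^{-4b-5},\qquad \delta=\zeta\Delta .$$
We may assume that $u\neq0$ in every question, and write $\hat u=u/|u|$. We may also assume that no pair $(x,\hat u)$ is repeated. As in (10), distinct directions have inner product at most $1-\Delta$.

Given $(x,u)$, let
$$D=\max\{\langle s,\hat u\rangle:s\in K,\ \langle s,x\rangle\ge h(x)-\zeta\}.$$
By Lagrange duality,
$$|u|D=\inf_{t\ge0}\varphi(t),\qquad \varphi(t)=h(u+tx)-th(x)+t\zeta .$$
The function $\varphi$ is convex and $5$-Lipschitz. Since $\varphi(t)\ge t\zeta-2$ and $\varphi(0)\le2$, its minimum is attained in $[0,4/\zeta]$.

Minimize $\varphi$ over the multiples of $2^{-b-3}\delta$ in this interval, by bisection on the sign of consecutive differences. This takes at most $Cb$ values of $h$, including $h(x)$. All are at positive multiples of integer vectors of length at most $2^{Cb}$. Dividing the result by $|u|$ gives a number $d$, the same for $h_+$ and $h_-$, with $D\le d\le D+\delta$. We prescribe
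$$f(x)=h(x)+\tfrac12\kappa|x|^2,\qquad f'(x;u)=|u|(d+\zeta)+\kappa\langle x,u\rangle . \tag{15}$$

To realize these prescriptions, choose for each question a point $s$ attaining $D$. Put $\lambda=d+\zeta-D\in[\zeta,\zeta+\delta]$, and define the affine function
$$A(w)=h(x)+\tfrac12\kappa|x|^2+\langle s+\lambda\hat u+\kappa x,\ w-x\rangle .$$
At any other point $x_1$ of $G_b$,
$$A(x_1)-h(x_1)-\tfrac12\kappa|x_1|^2\le\zeta+4\lambda-\tfrac12\kappa|x_1-x|^2\le9\zeta-16\zeta<0 .$$
For another question $(x,u_1)$ at the same point, with associated number $d_1$,
$$\langle s+\lambda\hat u,\hat u_1\rangle\le d_1+\lambda(1-\Delta)\le d_1+\zeta ,$$
while $\langle s+\lambda\hat u,\hat u\rangle=d+\zeta$. Consequently the maximum of all the functions $A$ satisfies (15) for every question.

Call this maximum $f_\pm$, according to the choice of $h_\pm$. Its slopes are within $2\zeta+2\kappa\le\gamma/2$ of $K_\pm$. Hence $f_\pm$ is $2$-Lipschitz, and
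$$f_\pm(\mp v)-f_\pm(0)\le-\gamma/2.$$
We reply with half the numbers in (15). A method asking fewer than $cn^2/(b^2\log^2n)$ questions then has the same output for $f_+/2$ and $f_-/2$. As in Theorem 1, that output cannot satisfy (1) for both, since $\varepsilon_0<\gamma/4$.

The next corollary addresses the point raised in [4] about accuracy independent of the dimension. With unrestricted precision, $O(n\log n)$ values suffice at any fixed accuracy, so no nearly quadratic lower bound holds. With $O(\log n)$ binary places such a bound does hold.

**COROLLARY 2.** *Fix $0<\varepsilon\le\varepsilon_0$. Consider deterministic methods which use exact values on $G_b$ to find, for every $1$-Lipschitz convex $h$, a point $z\in G_b\cap U$ with $h(z)\le\min_Uh+\varepsilon$. For a suitable $C_\varepsilon$ and all $b\ge C_\varepsilon\log n$, the least possible number of questions satisfies both bounds in* (14).

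*Proof.* For the lower bound use Lemma 3, treating the output as one more question. Then $h_+(z)\ge0$, whereas $h_+(-v)\le-\gamma$.

For the upper bound use the projected subgradient method with $x_1=0$ and step $\varepsilon$. At the iterate $x_t$, choose $z_t\in G_b\cap U$ within $\varepsilon$ of it, and apply Theorem 2 to $h(z_t+\cdot)$. This gives $a_t$ with $|a_t|\le2$ and
$$h(z_t)-h(x)\le\langle a_t,x_t-x\rangle+C\varepsilon\qquad(x\in U).$$
If $x_{t+1}$ is the projection of $x_t-\varepsilon a_t$ on $U$, then
$$2\varepsilon\langle a_t,x_t-x\rangle\le|x_t-x|^2-|x_{t+1}-x|^2+4\varepsilon^2 .$$
Summing shows that the best of the first $\lceil\varepsilon^{-2}\rceil$ points $z_t$ is within $C\varepsilon$ of the minimum in value. Now replace $\varepsilon$ by $\varepsilon/C$, and choose $L$ as in Corollary 1.

The randomized method of [7] obtains a separating hyperplane for a convex body from nearly $n$ membership tests. The following corollary shows that it has no deterministic counterpart at polynomial precision.

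**COROLLARY 3.** *A deterministic method is given a boundary point $z$ of an unknown convex body $P$ with $\frac13U\subset P\subset U$, and may test points of $G_b$ for membership in $P$. If it always finds a unit vector $a$ such that*
$$\langle a,x-z\rangle\le\varepsilon_0\qquad\text{for all }x\in P,$$
*then it needs at least $cn^2/(b\log^2n)$ tests.*

*Proof.* Use Lemma 3 with $e_1$ as the first question, and put
$$P_\pm=\{x:h_\pm(x)+2|x|\le1\},\qquad z=\frac{e_1}{h_\pm(e_1)+2}.$$
Both bodies lie between $\frac13U$ and $U$. The replies determine $z$ and the results of the tests. So if too few tests are made, the output $a$ is the same for both bodies.

The polar of $P_\pm$ is $K_\pm+2U$. With $m=\max_{P_\pm}\langle a,\cdot\rangle\ge1/3$, we can therefore write $a/m=s+2w$, where $s\in K_\pm$ and $w\in U$. From $\langle a/m,z\rangle\ge1-3\varepsilon_0$ we get
$$|w-e_1|^2\le2-2\langle w,e_1\rangle\le9\varepsilon_0 .$$
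Lemma 3(b) and (c) now give
$$\langle a/m,\pm v\rangle\ge\gamma-\gamma/2-6\sqrt{\varepsilon_0}>0 .$$
This cannot hold for both signs.

REMARKS. For comparison, here is a discrete form of the randomized argument of [7]. Choose $z$ uniformly from $\delta\{0,\dots,N-1\}^n$, and let $a$ be the vector of central difference quotients of $h$ at $z$ with step $\delta$. Second differences telescope along each coordinate line, so
$$\mathbb E\max_{s\in\partial h(z)}|s-a|\le n/N.$$
Take $N=\lceil3n/\varepsilon\rceil$, and let $\delta$ be the largest power of $2$ with $\delta N\sqrt n\le\varepsilon$. With probability at least $2/3$ we obtain $z\in\varepsilon U$ and $\partial h(z)\subset a+\varepsilon U$, using $2n$ values and $O(\log(n/\varepsilon))$ binary places.

Theorem 1 also applies when arbitrary real vectors in $U$ may be named but the replies may be in error by $\delta\in(0,1)$. One rounds each question to $G_b$, with $b=\lceil\log_2(\sqrt n/\delta)\rceil$.

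We have not determined the exact powers of $\log n$ in (14), nor whether $b^2$ can be replaced by $b$ in Theorem 3.
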